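# Isotropic P-value bounds for smoothed, non-negatively correlated noise, with an application to brain mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Images are usually smoothed by a Gaussian filter before a field of test statistics is searched for signal. If the noise is non-isotropic, the threshold is set by estimating the geometry of its correlation function. We bound the effect of non-isotropy over all Gaussian noises with non-negative correlations, whatever their variances. Suppose the noise is confined to a convex search region. Then the P-value of the maximum of a Z field, or of a T field with $\nu$ degrees of freedom, is at most $1+e^{-ct^2}$ times its value for smoothed stationary white noise, at all thresholds $t_0\le t\le\sqrt\nu$. The constants depend only on the dimension. This holds even though the field can be locally rougher than smoothed white noise by any factor. The reason is an explicit warp computed from the variance image. For Z fields we also prove an explicit tube bound at every positive threshold, on any region or lattice. It never exceeds the Bonferroni bound, and in the convex case it is at most $1+O(t^{-2})$ times the isotropic expected Euler characteristic. Under a weak bound on the ratio of variances, the comparison extends to smooth non-convex regions and to heat kernel smoothing on closed manifolds.

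## 1 Introduction

Taylor and Worsley (2007) analysed smoothed cortical thickness in 321 adults, and found that the roughness of the residuals changed markedly from one part of the brain to another. The isotropic theory of random fields could therefore not be used to set a threshold. Their remedy was to estimate the geometry of the noise, guided by the idea of warping the brain into a higher dimensional space in which the noise is locally isotropic. We ask a question that comes before estimation: how much can non-isotropy raise the P-value?

For unsmoothed data the answer is classical. Standardizing removes unequal variances, and independence is the worst case among non-negative correlations (Slepian 1962). This argument fails after smoothing, which turns unequal variances into unequal roughness.

Here is the model. The raw noise $W$ is a zero mean Gaussian field on $\mathbb R^D$, possibly generalized, with
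$$\mathrm{Cov}(W(f_1),W(f_2))=\int f_1(x_1)f_2(x_2)\,\Gamma(dx_1,dx_2).$$
We call $W$ *non-negatively correlated* if the symmetric measure $\Gamma$ is non-negative and not zero, and we assume this throughout. Examples are white noise with any variance function, and measurements at any finite set of voxels whose covariance matrix has no negative entry. The noise is *confined to* $K$ if $\Gamma$ is supported on $K\times K$, as when the image is masked before smoothing.

The noise is smoothed by the Gaussian filter with Full Width at Half Maximum $F$,
$$k(x)=\exp(-\lambda\|x\|^2),\qquad \lambda=4\log 2/F^2,$$
and we assume that the resulting covariance integrals are finite. Write
$$W(k(s-\cdot))=\sigma(s)Z(s),\qquad \mathrm{Var}(Z(s))=1.$$
In a linear model with independent errors of this kind, the T-statistic field for a null contrast is distributed as
$$T(s)=Z_0(s)\Big/\Big(\sum_{i=1}^\nu Z_i(s)^2/\nu\Big)^{1/2},\tag{1}$$
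where the $Z_i$ are independent copies of $Z$. We write $\nu=\infty$ for $T=Z$.

The case $D=1$, $\nu=\infty$ shows what to expect. Let the noise be confined to the search interval $S$, and let $\Lambda(s)=\mathrm{Var}(\dot Z(s))$, where a dot denotes the spatial derivative. For white noise on the whole line $\Lambda=\lambda$, but in general $\Lambda/\lambda$ can be arbitrarily large. Nevertheless the function
$$w(s)=s+\frac{\dot\sigma(s)}{4\lambda\,\sigma(s)}\tag{2}$$
turns out to be increasing, to map $S$ into itself, and to satisfy $\Lambda^{1/2}\le\lambda^{1/2}\dot w$. So $\int_S\Lambda^{1/2}\le\lambda^{1/2}|S|$, and the upcrossing bound of Rice (1945) gives
$$\mathbb P\Big(\max_{s\in S}Z(s)\ge t\Big)\le\mathbb P(Z(s)\ge t)+\lambda^{1/2}|S|\,e^{-t^2/2}/(2\pi).$$
The right side is the formula for smoothed stationary white noise. Nothing in it has to be estimated.

Our aim is to carry this to higher dimensions, where there are no upcrossings to count. Section 2 reviews the isotropic case. Section 3 constructs the warp and bounds the resels. Section 4 contains the two main results, a comparison with white noise and an explicit bound at every positive threshold. Section 5 treats curved surfaces, and Section 6 gives applications. Proofs are in the Appendix.

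## 2 P-value of the maximum of smoothed white noise

Smoothed stationary white noise has correlation function $\exp(-\lambda\|s_1-s_2\|^2/2)$. Let $P_{\rm iso}(A,F,t)$ be the probability that its T field (1) reaches $t$ on a compact set $A$. This involves no unknown parameter. It can be simulated, or approximated by the expected Euler characteristic (EC) of the excursion set:
$$P_{\rm iso}(A,F,t)\approx\sum_{d=0}^D\lambda^{d/2}\mu_d(A)\rho_d(t).\tag{3}$$
Here $\mu_d$ is intrinsic volume and $\rho_d$ is EC density (Adler 1981; Worsley et al. 1996). For $\nu=\infty$, $\rho_d=(2\pi)^{-d/2}(-\partial/\partial t)^d\Psi$, where $\Psi$ is the standard Gaussian upper tail probability.

For non-isotropic fields on $S$, (3) is replaced by
$$\sum_{d=0}^D\mathcal L_d(S,\Lambda)\rho_d(t),\tag{4}$$
where the $\mathcal L_d$ are Lipschitz-Killing curvatures (LKCs) in the metric $\Lambda=\mathrm{Var}(\dot Z)$ (Taylor and Adler 2003; Taylor 2006). Estimators of the LKCs are given by Taylor and Worsley (2007), Telschow et al. (2019) and Telschow and Davenport (2023).

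For a fixed regular Gaussian field, (4) has exponentially small relative error (Taylor et al. 2005). The constants depend on the field, in particular on its second derivatives, and so do the non-asymptotic bounds of Azaïs and Wschebor (2008) and Azaïs and Pham (2014). These results are not uniform over our class. For three widely spaced independent voxels on a line, for instance, $s\mapsto Z(s)$ is a curve in $L^2$ that nearly has a corner. The arguments below use no second derivatives of $Z$.

## 3 The non-isotropic case: warping by the variance

### 3.1 Intuitive idea: roughness is moved but not created

Take two independent voxels of equal variance at $\pm b$. Half way between them $\Lambda(0)=4\lambda^2b^2$, which is large if $b$ is large, because $Z$ switches abruptly from one voxel to the other. But $Z$ is then nearly constant everywhere else.

In general each $s$ draws its noise from the neighbourhood of some point $m(s)$. The field is rough where $m$ moves faster than $s$, and smooth where it moves more slowly. Since $m$ is monotone and cannot leave the convex hull of the data, it cannot move fast everywhere. The warp (2) sends $s$ half way to $m(s)$.

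### 3.2 Formal definition and properties of the warp

Define $w$ by (2) in any dimension, and let
$$\psi(s)=\frac{\|s\|^2}2+\frac{\log\sigma(s)}{2\lambda},\qquad\text{so that}\quad w(s)=\frac{s+\dot\psi(s)}2 .$$

**Theorem 1** *For any non-negatively correlated noise, $\psi$ is smooth and convex, $w$ is a diffeomorphism of $\mathbb R^D$, and in the positive semidefinite order*
$$\Lambda\le\lambda\ddot\psi\le\lambda\dot w^2.\tag{5}$$
*For all $s_1,s_2$,*
$$\mathrm{Var}(Z(s_1)-Z(s_2))\le\lambda\|w(s_1)-w(s_2)\|^2,\tag{6}$$
$$\mathrm{Cor}(Z(s_1),Z(s_2))\ge\exp(-\lambda\|w(s_1)-w(s_2)\|^2).\tag{7}$$
*If the noise is confined to a closed convex set $K$, then $w(K)\subset K$. Whether or not it is confined, if $\sup_{\mathbb R^D}\sigma\le R\,\sigma(s)$ then*
$$\|w(s)-s\|\le\tfrac14F\sqrt{\log_2R}.\tag{8}$$

Thus a sixteen-fold range of standard deviations moves no point by more than $F/2$. The warps of Sampson and Guttorp (1992) and Taylor and Worsley (2007) aim at local equality in (6), which in general needs extra dimensions. For an upper bound on a P-value an inequality is enough, and that can be had in closed form in $\mathbb R^D$.

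Some of the ingredients are known. For independent noise, the first relation in (5) is an equality, namely the formula for the Fisher information of an exponential family. It is used to count the zeros of random polynomials (Edelman and Kostlan 1995), where the image of $\dot\psi$ also gives volume bounds (Malajovich and Rojas 2004). The map $\dot\psi$ is then the mean shift of Fukunaga and Hostetler (1975). Averaging a monotone map with the identity is due to Minty (1962).

### 3.3 The volume and surface terms, or resels

The two leading LKCs are
$$\mathcal L_D(K,\Lambda)=\int_K\det(\Lambda)^{1/2},\qquad\mathcal L_{D-1}(K,\Lambda)=\tfrac12\int_{\partial K}\det(\Lambda_\top)^{1/2},$$
where $\top$ denotes restriction of a quadratic form to the tangent space of $\partial K$.

**Theorem 2** *If the noise is confined to a convex body $K$ with $C^2$ boundary, then*
$$\mathcal L_d(K,\Lambda)\le\lambda^{d/2}\mu_d(K),\qquad d=D-1,\ D.$$

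So the resels never exceed those implied by the filter. Since $\mathcal L_0=1$, for $D\le2$ the whole of (4) is at most (3) whenever $\rho_1(t),\rho_2(t)\ge0$. This includes T fields with few degrees of freedom, at every $t\ge0$. It is, however, only a comparison of two approximations. We now turn to the P-values themselves.

## 4 Bounds for the P-value

### 4.1 Comparison with white noise

Call a set $A$ *$\kappa$-convex* if for all $y_1,y_2\in A$ there is a point of $A$ within $\kappa\|y_1-y_2\|^2$ of $(y_1+y_2)/2$. Convex sets are 0-convex. A smooth compact submanifold, with or without boundary, is $\kappa$-convex for some $\kappa$.

**Theorem 3** *Let the noise be non-negatively correlated, let $\nu\le\infty$, and let $S$ and $A$ be compact sets with $w(S)\subset A$.*

*(a) For $0\le t\le\sqrt\nu$,*
$$\mathbb P\Big(\max_{s\in S}T(s)\ge t\Big)\le P_{\rm iso}(A,F/\sqrt2,t).$$

*(b) If $A/F$ is $\kappa$-convex, there are $c,t_0>0$, depending only on $D$ and $\kappa$, such that for $t_0\le t\le\sqrt\nu$,*
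$$\mathbb P\Big(\max_{s\in S}T(s)\ge t\Big)\le(1+e^{-ct^2})\,P_{\rm iso}(A,F,t).\tag{9}$$

*In particular, if $S$ is convex and the noise is confined to $S$, then (9) holds with $A=S$ and with constants depending only on $D$.*

The constants do not depend on the noise, the size of the region or the degrees of freedom. So (9) applies when the P-value is held at 0.05 and the number of resels grows, as long as $t^2\le\nu$. Both examples of Taylor and Worsley (2007) have $t^2\le\nu$. If $S$ is not convex or the noise is not confined, (8) allows any $A$ that contains the tube of radius $\frac14F\sqrt{\log_2R}$ about $S$, where $R=\sup\sigma/\min_S\sigma$.

Part (b) does not follow from Slepian's inequality, because even after warping some pairs of points are less correlated than for white noise. This already happens for the two voxels of Section 3.1 when $4\lambda b^2=1$. The idea of the proof is that, by (6), the field must be almost straight in $L^2$ between two such points if they are close. It is then very unlikely to be at the threshold at both while staying below it in between. This is the only event through which the pair affects the P-value.

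### 4.2 An explicit bound at every threshold

For $v\in\mathbb R^D$ let
$$\Psi_t(v)=\Psi\big(t/\sqrt{1-\|v\|^2}\big)\ \text{ if }\|v\|<1,\qquad\Psi_t(v)=0\ \text{ otherwise}.$$

**Theorem 4** *Let $Z$ be any continuous, zero mean, unit variance Gaussian field on a compact set $S$. Suppose that a continuous map $y:S\to\mathbb R^D$ satisfies*
$$\mathrm{Var}(Z(s_1)-Z(s_2))\le\|y(s_1)-y(s_2)\|^2,$$
*and let $V(t)=\int\max_{s\in S}\Psi_t(v-y(s))\,dv$. Then for every $t>0$,*
$$\mathbb E\Big(\max_{s\in S}Z(s)-t\Big)_+^D\Big/D!\le(2\pi)^{-D/2}V(t),\tag{10}$$
*with equality if $S$ is a point, and*
$$\mathbb P\Big(\max_{s\in S}Z(s)\ge t\Big)\le\Psi(t)\,V(t)\Big/\int\Psi_t(v)\,dv.\tag{11}$$

By Theorem 1 this applies to all our noises, with $y=\lambda^{1/2}w$. The factor multiplying $\Psi(t)$ in (11) is an effective number of tests. It is an average volume of tubes about $y(S)$, divided by the same average for one point. If $S$ has $N$ points it is at most $N$, so (11) is never worse than Bonferroni. Unlike the discrete local maxima bound of Taylor et al. (2007), it needs no correlations between neighbours.

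Now let the noise be confined to a compact convex set $K$, and put $I_j(t)=\mathbb E(Z(s)-t)_+^j/j!$, with $I_0=\Psi$. The equality case of (10) says that $\Psi_t$ integrates to $(2\pi)^{j/2}I_j(t)$ in $j$ dimensions. Since $w(K)\subset K$, Steiner's formula gives
$$(2\pi)^{-D/2}V(t)\le\sum_{d=0}^D\lambda^{d/2}\mu_d(K)(2\pi)^{-d/2}I_{D-d}(t).$$
The right side is (3) integrated $D$ times from $t$ to $\infty$, and the left side of (10) is the true P-value integrated $D$ times. So in this integrated sense the isotropic formula is conservative with no error term. For the P-value itself, (11) gives
$$\mathbb P\Big(\max_{s\in K}Z(s)\ge t\Big)\le\sum_{d=0}^D\lambda^{d/2}\mu_d(K)\rho_d^+(t),\qquad\rho_d^+=\frac{I_0\,I_{D-d}}{(2\pi)^{d/2}I_D},\tag{12}$$
for every $t>0$. Since $I_j(t)=\Psi(t)t^{-j}(1+O(t^{-2}))$, we have $\rho_d^+/\rho_d=1+O(t^{-2})$.

The closest earlier result known to us concerns exponential moments. Vitale (1996) related them to the Wills functional, and Mourtada (2023) showed that this functional decreases under contractions. Our proof of (10) can be read as inverting the Laplace transform in that comparison while keeping its sign.

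### 4.3 Sharpness and limitations

For stationary white noise $w$ is the identity, so with $A=S$ the factor in (9) cannot be less than 1. For white noise restricted to $K$, $\Lambda/\lambda$ tends to the identity at interior points as $F\to0$, so the volume bound in Theorem 2 is also sharp.

Neither hypothesis on the noise can simply be dropped. The derivative of white noise on the line is not non-negatively correlated, and it has constant $\sigma$ but $\Lambda=3\lambda$. White noise with variance $\exp(2b\|x\|^2)$, $0<b<\lambda$, is not confined, and it has $\Lambda=\lambda^2I/(\lambda-b)$ everywhere, so $A$ must be larger than $S$.

We do not know whether the factor $1+e^{-ct^2}$ can be removed. Our constants in it are too crude for numerical use, which is the purpose of Theorem 4. We have not proved Theorem 3 for $t^2>\nu$.

## 5 The case of a closed surface

Cortical data are smoothed along the surface. Let $S\subset\mathbb R^{\tilde D}$ be a smooth, closed, connected submanifold of dimension $D$. By the Nash Embedding Theorem this covers every closed connected Riemannian manifold. Let $\Gamma$ be a finite non-negative covariance measure on $S\times S$. Replace the filter by the kernel $k(s,x)$ of the heat equation $\partial_u=\Delta$ at time $u=1/(4\lambda)$, and let $R=\max\sigma/\min\sigma$.

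**Theorem 5** *(a) If $D=2$ and $S$ has non-negative curvature, for example a sphere, then $\mathcal L_2(S,\Lambda)\le\lambda\,\mathrm{area}(S)$ for all $F$ and $R$.*

*(b) For any $S$ as above there are $a,c,t_0,\epsilon_0>0$, depending only on $S$, such that if $\epsilon=F^2(1+\log R)\le\epsilon_0$ and $t_0\le t\le\sqrt\nu$, then*
$$\mathbb P\Big(\max_{s\in S}T(s)\ge t\Big)\le(1+e^{-ct^2})\,P_{\rm iso}\big(S,F/(1+a\epsilon),t\big).$$

The field on the right is smoothed white noise in $\mathbb R^{\tilde D}$, restricted to $S$. Its LKCs are $(1+a\epsilon)^d\lambda^{d/2}\mu_d(S)$. The correction vanishes as $F\to0$, even if the variance ratio grows like $\exp(o(F^{-2}))$.

## 6 Applications

### 6.1 A brain-wide threshold

Take $K$ to be a ball of radius 70mm and $F=8$mm, so that $\lambda^{d/2}\mu_d(K)=1,\ 58.3,\ 1334,\ 12955$ for $d=0,\dots,3$. For a Z field, the isotropic approximation (3) equals 0.05 at $t=4.89$. The bound (12) is below 0.05 at $t=4.97$. For comparison, Bonferroni on 1mm voxels gives 5.39.

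So 4.97 controls the false positive rate at 0.05 for every non-negatively correlated Gaussian noise inside the ball. This includes any voxel size, any pattern of missing voxels and any variances, provided the statistic is correctly standardized. The threshold can be fixed before data are collected. If the raw noise is itself smooth, estimating the LKCs may still give a lower one.

### 6.2 Kernel regression

Suppose we observe a regression function at arbitrary design points in a compact convex set $K$. Let the errors be Gaussian, with a known covariance matrix that has no negative entry. Let $\hat f$ be the Nadaraya-Watson estimator with kernel $k$. Its denominator cancels on standardizing, so $(\hat f-\mathbb E\hat f)/\mathrm{sd}(\hat f)$ is one of our fields $Z$.

The band $\hat f\pm t\,\mathrm{sd}(\hat f)$ therefore fails to cover $\mathbb E\hat f$ somewhere on $K$ with probability at most twice the right side of (12). The tube approximation of Sun and Loader (1994) has to be recomputed for each design, whereas this one critical value is valid for all designs.

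## A Appendix

### A.1 Proof of Theorem 1

The covariance of the smoothed noise is $\exp(-\lambda\|s_1\|^2-\lambda\|s_2\|^2)L(s_1,s_2)$, where
$$L(s_1,s_2)=\int e^{2\lambda(s_1\cdot x_1+s_2\cdot x_2)}\,d\tilde\Gamma,\qquad d\tilde\Gamma=e^{-\lambda\|x_1\|^2-\lambda\|x_2\|^2}d\Gamma.$$
This is an everywhere finite Laplace transform of a non-negative measure, so it is smooth and positive. Put $\bar x=(x_1+x_2)/2$ and $\delta=(x_1-x_2)/2$. Then
$$e^{4\lambda\psi(s)}=L(s,s)=\int e^{4\lambda s\cdot\bar x}\,d\tilde\Gamma.$$
Let the subscript $s$ refer to the probability measure proportional to $e^{4\lambda s\cdot\bar x}d\tilde\Gamma$, which is invariant under $\delta\mapsto-\delta$. Differentiating gives
$$\dot\psi=\mathbb E_s\bar x,\qquad\ddot\psi=4\lambda\mathrm{Var}_s(\bar x)\ge0,$$
$$\Lambda=\partial_{s_1}\partial_{s_2}\log L\,\big|_{s_1=s_2=s}=4\lambda^2\mathrm{Cov}_s(x_1,x_2)=4\lambda^2\{\mathrm{Var}_s(\bar x)-\mathrm{Var}_s(\delta)\}.$$
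Hence $\Lambda\le\lambda\ddot\psi$. Also $\dot w^2-\ddot\psi=(I-\ddot\psi)^2/4\ge0$, which proves (5).

The map $w$ is the gradient of a smooth function with Hessian at least $I/2$, so it is a diffeomorphism of $\mathbb R^D$. By (5), the gradient of $Z\circ w^{-1}$ has variance at most $\lambda I$. Integrating along a segment gives (6).

Let $\bar s=(s_1+s_2)/2$. By symmetry,
$$L(s_1,s_2)=\int e^{4\lambda\bar s\cdot\bar x}\cosh\{2\lambda(s_1-s_2)\cdot\delta\}\,d\tilde\Gamma\ge L(\bar s,\bar s).$$
Using convexity and then $p\cdot q\le\|p+q\|^2/4$, we get
$$-\log\mathrm{Cor}\le2\lambda\{\psi(s_1)+\psi(s_2)-2\psi(\bar s)\}\le\lambda(s_1-s_2)\cdot(\dot\psi(s_1)-\dot\psi(s_2))\le\lambda\|w(s_1)-w(s_2)\|^2,$$
which is (7).

If the noise is confined to $K$, then $\dot\psi=\mathbb E_s\bar x\in K$, so $w(K)\subset K$. Finally let $v=\dot\psi(s)-s=2(w(s)-s)$. The inequality $\psi(s+v)\ge\psi(s)+\dot\psi(s)\cdot v$ rearranges to $\lambda\|v\|^2\le\log\{\sigma(s+v)/\sigma(s)\}$, which gives (8). ∎

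### A.2 Proof of Theorem 2

By (5), $\mathcal L_D\le\lambda^{D/2}\int_K\det\dot w=\lambda^{D/2}|w(K)|\le\lambda^{D/2}|K|$.

The surface term is trivial if $D=1$, so let $D\ge2$. Since $\dot w_\top=(I+\ddot\psi_\top)/2$, we have $\det(\ddot\psi_\top)^{1/2}\le\det\dot w_\top$. By (5) it is then enough to show that $\int_{\partial K}\det\dot w_\top\le\mathrm{area}(\partial K)$.

Put the origin in the interior of $K$, fix $0<b<1$, and let $n(s)$ be the outward unit normal at $s\in\partial K$. The ray from the interior point $bw(s)$ in direction $n(s)$ crosses $\partial K$ transversally, at a point
$$\Theta(s)=bw(s)+r(s)n(s),\qquad r(s)>0.$$
So $\Theta:\partial K\to\partial K$ is $C^1$. It is one-to-one, because $w$ is strictly monotone and $n(s_1)\cdot(s_1-s_2)\ge0$, which give $(\Theta(s_1)-\Theta(s_2))\cdot(s_1-s_2)>0$ for $s_1\ne s_2$.

The derivative of $\Theta$, projected on the tangent space at $s$, is $b\dot w_\top+r\dot n$, and $\dot n\ge0$ by convexity. The Jacobian of $\Theta$ is therefore at least $b^{D-1}\det\dot w_\top$. Apply the area formula and let $b\to1$. ∎

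### A.3 Two lemmas on T fields

Let $\nu<\infty$ and $\tau=t/\sqrt\nu$. For $x=(x_0,x_*)\in\mathbb R\times\mathbb R^\nu$ put
$$g(x)=x_0-\tau\|x_*\|.$$
With $X=(Z_0,\dots,Z_\nu)$, the event $T\ge t$ is $g(X)\ge0$. We take this as its definition if the denominator vanishes.

**Lemma 1** *Let $0\le\tau\le1$. Let $C^0,C^1$ be $N\times N$ correlation matrices and $C^\theta=(1-\theta)C^0+\theta C^1$. Under $\mathbb E_\theta$, let the $\nu+1$ coordinates of $(X_1,\dots,X_N)$ be independent $N(0,C^\theta)$ vectors. Let $\chi:\mathbb R\to[0,1]$ be smooth and non-increasing with bounded derivative. Write $\chi_j=\chi(g(X_j))$, $\chi_j'=\chi'(g(X_j))$ and $\Pi(\theta)=\mathbb E_\theta\prod_j\chi_j$. Then*
$$\Pi(1)-\Pi(0)\le2\sum_{i<j}(C^1_{ij}-C^0_{ij})_+\int_0^1\mathbb E_\theta\Big(\chi_i'\chi_j'\prod_{k\ne i,j}\chi_k\Big)d\theta.$$

*Proof.* The variances do not change with $\theta$, so Gaussian integration by parts gives
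$$\Pi(1)-\Pi(0)=\sum_{i<j}(C^1_{ij}-C^0_{ij})\int_0^1\mathbb E_\theta\Big(\nabla g(X_i)\cdot\nabla g(X_j)\,\chi_i'\chi_j'\prod_{k\ne i,j}\chi_k\Big)d\theta.$$
Only first derivatives of the factors appear, and $g$ is Lipschitz and smooth off a null set, so the formula follows by mollifying each factor. Now $\chi_i'\chi_j'\ge0$, and $\nabla g(X_i)\cdot\nabla g(X_j)$ lies in $[1-\tau^2,1+\tau^2]\subset[0,2]$. ∎

This is the interpolation method of Slepian (1962); see also Piterbarg (1996). When $C^1\le C^0$ entrywise, it yields a case of the inequality of Gordon (1985).

**Lemma 2** *On a finite set, for $\nu\le\infty$, the ratio $\mathbb P(\max_jT_j\ge t)/\mathbb P(T_1\ge t)$ is non-decreasing in $t$.*

*Proof.* For finite $\nu$, $T_j\ge t$ means that $U_j=X_j/\|X_j\|$ is within angle $\alpha=\mathrm{arccot}\,\tau$ of the first axis. By rotation invariance we may replace that axis by an independent uniform direction. The ratio is then the expected measure of the union of the caps of radius $\alpha$ about the $U_j$, divided by the measure of one cap.

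Split the union into the Voronoi cells of the distinct $U_j$. Each cell is star-shaped about its centre, so the fraction of the cap that lies in it is non-increasing in $\alpha$. The case $\nu=\infty$ follows by taking limits. ∎

This is the argument of the Bishop-Gromov inequality. The Gaussian case goes back to Ylvisaker (1965).

### A.4 Proof of Theorem 3

For (a) with $\nu<\infty$, apply Lemma 1 on a finite subset of $S$, with $C^0$ and $C^1$ the left and right sides of (7). This gives $\Pi(1)\le\Pi(0)$. Let $\chi$ tend to the indicator of $(-\infty,-\epsilon]$, let the subset increase to a dense set, and let $\epsilon\to0$. For $\nu=\infty$ use Slepian's inequality.

Part (b) follows from (6), (7) and the next result, applied to $Z\circ w^{-1}$ on $A$ after multiplying distances by $\lambda^{1/2}$.

**Proposition** *Let $A\subset\mathbb R^L$ be compact and $\kappa$-convex. Let $C$ be a correlation function on $A$ such that, for points at distance $d$,*
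$$C\ge0,\qquad2(1-C)\le d^2+\kappa d^4.\tag{13}$$
*Let $P$ and $P_0$ be the probabilities that the T fields with correlations $C$ and $e^{-d^2/2}$ reach $t$ on $A$. There are $c,t_0>0$, depending only on $L$ and $\kappa$, such that $P\le(1+e^{-ct^2})P_0$ for $t_0\le t\le\sqrt\nu$.*

*Proof.* We may take $\nu<\infty$. Indeed, as $\nu\to\infty$ the denominator of (1) tends to 1 uniformly on $A$. So the result passes to $\nu=\infty$ at continuity points of both distributions, and then to all $t$ by left continuity, after increasing $t_0$.

Below, $a$ and $c$ are positive constants that may change from line to line, and $t$ is large. Both the constants and the meaning of "large" depend only on $L$ and $\kappa$. Let $\eta=\exp(-c_2t^2)$, where $c_2$ is chosen in Step 5. Only the meaning of "large" will depend on $c_2$.

*Step 1: one point.* Let $G$ be standard Gaussian in $\mathbb R^{\nu+1}$ and put $|x|_\tau=|x_0|+\tau\|x_*\|$. Then $|g(x)-g(\tilde x)|\le|x-\tilde x|_\tau$, and both $g$ and $|\cdot|_\tau$ are $\sqrt2$-Lipschitz. Gaussian concentration, the Chernoff bound for $\chi^2$ variables and $\nu\ge t^2$ give
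$$\mathbb P(|G|_\tau>1+t+u)\le e^{-u^2/4},\qquad\mathbb P\big(\|G_*\|/\sqrt\nu\notin[\tfrac1{16},4]\big)\le2e^{-2t^2}.\tag{14}$$

Let $p(u)$ be the upper tail of the $t_\nu$ distribution and $p=p(t)$. Jensen's inequality gives $p\ge\Psi(t)$. Since $\mathbb Eg(G)\le-t/\sqrt2$, concentration gives an upper bound, and so
$$e^{-t^2}\le p\le e^{-t^2/8}.$$
The $t_\nu$ density has logarithmic derivative at least $-2u$ at $u>0$. Integrating over $[u,u+1/u]$ shows that its hazard rate is at most $e^3u$ for $u\ge1$. Hence
$$p(t-\epsilon)\le p\exp(e^3t\epsilon),\qquad0\le\epsilon\le1.\tag{15}$$
If $g(x)\ge-\epsilon$ and $\|x_*\|\ge\sqrt\nu/16$, then the T-statistic of $x$ is at least $t-16\epsilon$. With (14) and (15) this gives
$$\mathbb P(g(G)\ge-4\eta)\le2p.\tag{16}$$

We also use the hypercontractive inequality of Nelson (1973). If $G,\tilde G$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, $\varrho\ge0$, then for any Borel set $B$,
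$$\mathbb P(G\in B,\ \tilde G\in B)\le\mathbb P(G\in B)^{2/(1+\varrho)}.\tag{17}$$

*Step 2: a lower bound for $P_0$.* Let $N_1$ be the least number of unit balls that cover $A$. Then $A$ contains at least $cN_1t^{-L}$ points that are $t$ apart. By (17), the isotropic field reaches $t$ at two given such points with probability at most $p^2\exp(2t^2e^{-t^2/2})\le p^2(1+e^{-t^2/4})$. The second moment inequality for the number of exceedances gives
$$1/P_0\le1+e^{-t^2/4}+at^L/(N_1p).\tag{18}$$

*Step 3: passing to a mesh.* Let $y_1,\dots,y_N$ be a maximal $\eta^2$-separated subset of $A$, with distances $d_{ij}$. Then
$$N\le aN_1\eta^{-2L},\qquad\sum_{i<j}e^{-d_{ij}^2/2}\le aN_1\eta^{-4L}.\tag{19}$$
In Lemma 1 take $C^0_{ij}=C(y_i,y_j)$ and
$$C^1_{ij}=(1-\eta^2)e^{-d_{ij}^2/2},\qquad i\ne j.$$
Take $\chi=1$ below $-2\eta$ and $\chi=0$ above $-\eta$, with $|\chi'|\le2/\eta$.

Consider first the field with correlation $C$. Chain over the part of $A$ within $\eta^2$ of $y_j$, using nets of mesh $2^{-l}\eta^2$ with at most $a^l$ points, $l\ge1$. By (13) a link at level $l$ has standard deviation at most $a2^{-l}\eta^2$ in each coordinate. Apply (14) with $u=3tl$ to each link and sum. Except with probability $e^{-2t^2}$, we get $|X(y)-X(y_j)|_\tau\le at\eta^2\le\eta$ throughout this neighbourhood. Therefore
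$$P\le1-\Pi(0)+Ne^{-2t^2}.\tag{20}$$

Under $C^1$ we can write $X_j=(1-\eta^2)^{1/2}\tilde X_j+\eta G_j$, where $\tilde X$ is the isotropic field and the $G_j$ are independent standard vectors. Except with probability $3Ne^{-2t^2}$, all $|G_j|_\tau\le5t$ and all $\|\tilde X_{j*}\|\ge\sqrt\nu/16$. In that case $g(X_j)\ge-2\eta$ implies that the T-statistic of $\tilde X_j$ is at least $t-at\eta$. Lemma 2 and (15) now give
$$1-\Pi(1)\le(1+at^2\eta)P_0+3Ne^{-2t^2}.\tag{21}$$

*Step 4: pairs with the wrong sign.* Call a pair $i,j$ *bad* if $C^0_{ij}<C^1_{ij}$. Only bad pairs contribute to Lemma 1, and only on the event
$$E=\{g(X_i)\ge-2\eta,\ g(X_j)\ge-2\eta,\ g(X_k)\le0\text{ for all }k\}.$$
We claim that there is $0<c_1\le1$, not depending on $c_2$, such that for every bad pair and every $\theta$,
$$\mathbb P_\theta(E)\le a\,p\,e^{-c_1t^2}.\tag{22}$$

Write $d=d_{ij}$, and note that $0\le C^\theta_{ij}\le e^{-d^2/2}$. Let $d_0\le1$ be a small constant, fixed below. If $d>d_0$, then (22) follows from (16), (17) and $p\le e^{-t^2/8}$.

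Now let $d\le d_0$. By (13) and badness,
$$1-\tfrac12d^2-\tfrac12\kappa d^4<C^1_{ij}\le1-\tfrac12d^2+\tfrac18d^4-\tfrac12\eta^2,$$
so $\eta\le ad^2$. By $\kappa$-convexity there is then a mesh point $y_k$ within $ad^2$ of $(y_i+y_j)/2$, and $d_{ik}^2+d_{jk}^2\le d^2/2+ad^4$.

Let $f_1,\dots,f_N$ be unit vectors with Gram matrix $C^\theta$. Then $\|f_i-f_k\|^2\le d_{ik}^2+\kappa d_{ik}^4+2\eta^2$, and likewise for $j$, whereas $\|f_i-f_j\|^2\ge d^2-d^4/4$. The parallelogram law gives
$$\Big\|f_k-\frac{f_i+f_j}2\Big\|^2=\frac{\|f_i-f_k\|^2+\|f_j-f_k\|^2}2-\frac{\|f_i-f_j\|^2}4\le a_1^2d^4,\tag{23}$$
where $a_1$ depends only on $\kappa$.

Write $C^\theta_{ij}=\cos2\beta$ with $0<\beta\le\pi/4$, so that $\sin^2\beta\ge3d^2/16$. There are independent standard Gaussian vectors $U,V$ with
$$X_i=U\cos\beta+V\sin\beta,\qquad X_j=U\cos\beta-V\sin\beta.$$
By (23), for small enough $d_0$,
$$X_k=\gamma U+r\tilde V,\qquad\gamma\ge\tfrac12,\quad0\le r\le a_1d^2,$$
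where $\tilde V$ is standard Gaussian and independent of $U$.

Let $V_\perp$ be the component of $V_*$ orthogonal to $U_*$. The triangle inequality in the plane gives
$$\tfrac12(\|X_{i*}\|+\|X_{j*}\|)\ge(\|U_*\|^2\cos^2\beta+\|V_\perp\|^2\sin^2\beta)^{1/2}.$$
Averaging the first two conditions in $E$ and dividing by $\cos\beta$, we obtain
$$g(U)\ge\tau\big\{(\|U_*\|^2+\|V_\perp\|^2\tan^2\beta)^{1/2}-\|U_*\|\big\}-4\eta.\tag{24}$$
In particular $g(U)\ge-4\eta$ on $E$.

We discard two parts of $E$. The part where $\|U_*\|/\sqrt\nu\notin[\frac1{16},4]$ has probability at most $2e^{-2t^2}\le2pe^{-t^2}$. Given $U$, $\|V_\perp\|^2$ is $\chi^2_{\nu-1}$, so by (16) the part where $\|V_\perp\|^2<\nu/4$ has probability at most $2pe^{-c\nu}\le2pe^{-ct^2}$. On the rest of $E$, (24) and $\eta\le ad^2$ give
$$g(U)\ge t\tan^2\beta/36-4\eta\ge td^2/200.$$

Condition on any $U$ that satisfies $g(U)\ge td^2/200$ and $\|U_*\|\ge\sqrt\nu/16$. For small enough $d_0$,
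$$\mathbb E(g(X_k)\mid U)\ge\gamma U_0-\tau(\gamma^2\|U_*\|^2+r^2\nu)^{1/2}\ge\gamma g(U)-16tr^2\ge td^2/800.$$
As a function of $\tilde V$, $g(X_k)$ has Lipschitz constant at most $\sqrt2a_1d^2$. The factors $d^2$ cancel in the concentration inequality, so $\mathbb P(g(X_k)\le0\mid U)\le e^{-ct^2}$. Such $U$ have probability at most $p$. This proves (22).

*Step 5: conclusion.* For a bad pair, $C^1_{ij}-C^0_{ij}\le e^{-d_{ij}^2/2}$, because $C\ge0$. Lemma 1, (19) and (22) give
$$\Pi(1)-\Pi(0)\le aN_1\eta^{-4L-2}pe^{-c_1t^2}.$$
Take $c_2=c_1/(8L+4)$. With (20) and (21),
$$P\le(1+at^2\eta)P_0+aN_1p\,e^{-c_1t^2/2}.$$
If $N_1p\le e^{c_1t^2/4}$, divide by $P_0$ and use (18). Otherwise use $P/P_0\le1/P_0$ and (18) alone. In both cases $P/P_0\le1+e^{-ct^2}$ for some $c>0$ and all large $t$. ∎

### A.5 Proof of Theorem 4

By taking increasing finite subsets of $S$, and using the continuity in $t$ of the right sides, we may assume that $S$ is finite. We may also assume that its images $y_1,\dots,y_N$ are distinct. Write $Z_j=f_j\cdot\xi$, where $\xi$ is standard Gaussian, $\|f_j\|=1$ and $\|f_i-f_j\|\le\|y_i-y_j\|$. For $q>0$ and $v\in\mathbb R^D$ let
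$$M=\max_j\{Z_j-q\|y_j-v\|^2/2\}.$$
Let $r=\|y_j-v\|$ at the maximizing $j$, which is almost everywhere unique, and write $\langle\,\cdot\,\rangle=\int\mathbb E(\,\cdot\,)\,dv$. We shall find functions $H_q$ for which $\langle H_q(M)\rangle$ increases from one side of (10) to the other as $q$ goes from 0 to $\infty$.

*Step 1: an inequality.* Let $h\ge0$ be smooth, with $h(m)$ and $|h'(m)|$ bounded by a multiple of $e^m$. Then, with $h$ and $h'$ evaluated at $M$,
$$\langle(h'+qh/2)r^2\rangle\le\langle h'-Mh+Dh/q\rangle.\tag{25}$$

To see this, replace $M$ by the smooth maximum $M_\beta=\beta^{-1}\log\sum_j\exp\{\beta(Z_j-q\|y_j-v\|^2/2)\}$. Let $\pi_j$ be the terms of this sum, normalized to add to 1. Then
$$\Delta_\xi M_\beta=\frac\beta2\sum_{i,j}\pi_i\pi_j\|f_i-f_j\|^2\le\frac\beta2\sum_{i,j}\pi_i\pi_j\|y_i-y_j\|^2=q^{-2}\Delta_vM_\beta+D/q.$$
Multiply by $h(M_\beta)$ and integrate by parts, in $\xi$ on the left and in $v$ on the right:
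$$\langle h\,\xi\cdot\nabla_\xi M_\beta-h'\|\nabla_\xi M_\beta\|^2\rangle\le\langle-q^{-2}h'\|\nabla_vM_\beta\|^2+Dh/q\rangle.$$
As $\beta\to\infty$, almost everywhere $\xi\cdot\nabla_\xi M_\beta\to M+qr^2/2$, $\|\nabla_\xi M_\beta\|\to1$ and $\|\nabla_vM_\beta\|\to qr$. Dominated convergence gives (25), with equality if $N=1$.

*Step 2: the functions.* Let $b\ge0$ be smooth with compact support in $(0,\infty)$, and let $B(\theta)=\int e^{-t\theta}b(t)\,dt$. For $\mathrm{Re}\,z>0$ put $\theta=z^{1/2}(z+q)^{1/2}$ and
$$\hat h_q(z)=\Big(\frac q{2\pi}\Big)^{D/2}\frac{e^{qz/2}B(\theta)}{(z+q)^{D/2+1}},\qquad\hat H_q(z)=\Big(1+\frac q{2z}\Big)\hat h_q(z).$$
Define $h_q(m)=(2\pi i)^{-1}\int e^{zm}\hat h_q(z)\,dz$ along any vertical line in $\mathrm{Re}\,z>0$, and define $H_q$ likewise.

We have $\mathrm{Re}\,\theta\ge0$ and $|\theta|\ge|z|$. In that half-plane $B$ and its derivatives decay faster than any power of $|\theta|$. So $h_q$ and $H_q$ are smooth in $(m,q)$, and they and their first derivatives are bounded by multiples of $e^m$, locally uniformly in $q$.

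The key point is that $h_q\ge0$. Indeed
$$\theta=z+\frac1\pi\int_0^q\frac z{z+x}\Big(\frac{q-x}x\Big)^{1/2}dx$$
is a Bernstein function of $z$, so $B(\theta)$ is completely monotone in $z$. So is $(z+q)^{-D/2-1}$. Their product is therefore the Laplace transform of a non-negative measure, and the factor $e^{qz/2}$ only shifts it.

Next,
$$H_q'=h_q'+qh_q/2,\qquad\partial_qH_q=\tfrac12(h_q'-mh_q+Dh_q/q).\tag{26}$$
The first identity is immediate. The transform of the second is $\partial_q\hat H_q=\frac12(z+\partial_z+D/q)\hat h_q$. By linearity it suffices to check this with $B(\theta)=e^{-t\theta}$. Both sides then equal $\hat h_q$ times
$$\frac D{2q}+\frac z2+\frac q4-\frac{D+2}{4(z+q)}-\frac{t(2z+q)}{4\theta}.$$

Let $J(q)=\langle H_q(M)\rangle$. Since $\partial_qM=-r^2/2$, (25) and (26) give
$$J'(q)=\langle\partial_qH_q-H_q'r^2/2\rangle\ge0.$$

*Step 3: the two ends.* We have $J(q)=(2\pi i)^{-1}\int\hat H_q(z)\langle e^{zM}\rangle\,dz$. Let $M_0=\max_jZ_j$.

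As $q\to0$, take $\mathrm{Re}\,z=1$ and rescale $v$ by $q^{1/2}$. Then $q^{D/2}\langle e^{zM}\rangle$ converges boundedly to $(2\pi/z)^{D/2}\mathbb Ee^{zM_0}$. By dominated convergence,
$$J(0+)=\frac1{2\pi i}\int\frac{B(z)\,\mathbb Ee^{zM_0}}{z^{D+1}}\,dz=\int b(t)\,\frac{\mathbb E(M_0-t)_+^D}{D!}\,dt.$$

As $q\to\infty$, take $z=\zeta/q$ with $\mathrm{Re}\,\zeta=1$. Then $\theta\to\zeta^{1/2}$ and $|\theta|\ge|\zeta|^{1/2}$. Also $\langle e^{zM}\rangle$ converges boundedly to $\int e^{-\zeta\delta(v)^2/2}dv$, where $\delta(v)=\min_j\|y_j-v\|$. So
$$J(\infty)=(2\pi)^{-D/2}\int\frac1{2\pi i}\int e^{\zeta(1-\delta(v)^2)/2}\,\frac{B(\zeta^{1/2})}{2\zeta}\,d\zeta\,dv=(2\pi)^{-D/2}\int b(t)V(t)\,dt.$$
The last step uses the fact that $e^{-t\sqrt\zeta}/(2\zeta)$ is the Laplace transform of $x\mapsto\Psi(t/\sqrt{2x})$ on $x>0$.

Since $J(0+)\le J(\infty)$ for every $b$, (10) follows. If $N=1$ then $J$ is constant, and we have equality.

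*Step 4: the P-value.* By Lemma 2, $\mathbb P(M_0\ge u)\ge\Psi(u)\,\mathbb P(M_0\ge t)/\Psi(t)$ for $u\ge t$. Integrating against $(u-t)^{D-1}/(D-1)!$ shows that the left side of (10) is at least $I_D(t)\,\mathbb P(M_0\ge t)/\Psi(t)$. By the equality case, $I_D(t)=(2\pi)^{-D/2}\int\Psi_t$, and (11) follows. ∎

### A.6 Proof of Theorem 5

Let $\mathbb E_s$ refer to the probability measure proportional to $k(s,x_1)k(s,x_2)\,d\Gamma$, and let $e_i=\nabla_s\log k(s,x_i)$. Differentiating as in Appendix A.1,
$$\Lambda=\mathrm{Cov}_s(e_1,e_2)\le\tfrac14\mathrm{Var}_s(e_1+e_2)=\tfrac12\nabla^2\log\sigma-\tfrac12\mathbb E_s\nabla_s^2\log k(s,x_1).\tag{27}$$

(a) Under non-negative Ricci curvature, $\Delta\log k\ge-D/(2u)$ (Li and Yau 1986), which here equals $-4\lambda$. So
$$\det(\Lambda)^{1/2}\le\tfrac12\mathrm{tr}\,\Lambda\le\lambda+\tfrac14\Delta\log\sigma.$$
The last term integrates to zero over $S$.

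(b) Constants now depend only on $S$, and we may assume $\lambda\ge1$. Multiply $k$ by $u^{D/2}$, which does not change $Z$, and let $r$ denote geodesic distance. We use two estimates that hold on a closed manifold for $u\le1$:
$$c\,e^{-a\lambda r(s,x)^2}\le k(s,x)\le a\,e^{-c\lambda r(s,x)^2},\qquad\nabla_s^2\log k\ge-\Big\{\frac1{2u}+a\Big(1+\log\frac ak\Big)\Big\}I.$$
The first is due to Li and Yau (1986) and the second to Hamilton (1993, Section 4). Together they give $\nabla_s^2\log k\ge-\{2\lambda+a(1+\lambda r^2)\}I$.

Partition $S$ into the Voronoi cells $B_i$ of a maximal $\lambda^{-1/2}$-separated set. Since $\Gamma\ge0$, the lower bound on $k$ shows that $\Gamma(B_i\times B_j)$ is at most $a$ times the covariance of the smoothed noise at the two centres. So it is at most $a\max\sigma^2$. Summing the upper bound on $k$ over pairs of cells gives $\mathbb E_s\exp\{c\lambda r(s,x_1)^2\}\le aR^2$, for a smaller $c$. By Jensen's inequality, $\lambda\mathbb E_sr(s,x_1)^2\le a(1+\log R)$.

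Put $\phi=\log\sigma/(2\lambda)$. Then (27) becomes
$$0\le\Lambda\le\lambda Q,\qquad Q=(1+a\epsilon)I+\nabla^2\phi.$$
Define $w(s)=\exp_s(\nabla\phi/2)$. For small $\epsilon$ we have $\nabla^2\phi\ge-2I$, so $\phi(w(s))-\phi(s)\ge\|\nabla\phi\|^2/4$. Since $\phi$ varies by at most $\log R/(2\lambda)$, it follows that $\|\nabla\phi\|^2\le a\epsilon$.

For a tangent vector $v$, $\dot wv$ is the value at time 1 of the Jacobi field with initial value $v$ and initial derivative $\frac12\nabla^2\phi\,v$. The curvature term in the Jacobi equation is $O(\epsilon)$. So in a parallel frame,
$$\dot wv=\tfrac12(I+Q)v+O(\epsilon)(\|v\|+\|Qv\|).$$
As $Q\ge0$, both $\|v\|$ and $\|Qv\|$ are at most $\|(I+Q)v\|$. Hence
$$\|\dot wv\|\ge(1-a\epsilon)\|\tfrac12(I+Q)v\|\ge(1-a\epsilon)\max\{\|v\|/2,\ (v\cdot Qv)^{1/2}\}.$$
Thus $w$ is a local diffeomorphism of the closed manifold $S$, and so a covering map. It is homotopic to the identity, so the covering has one sheet.

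It follows that $Z\circ w^{-1}$ has non-negative correlations and variogram at most $\tilde\lambda r^2$, where $\tilde\lambda=(1+a\epsilon)^2\lambda$. On $S$, geodesic distance $r$ and chordal distance $d$ satisfy $r^2\le d^2+\kappa d^4$, and $S$ is $\kappa$-convex, for some $\kappa$. Both properties persist, with the same $\kappa$, when $S$ is enlarged by the factor $\tilde\lambda^{1/2}\ge1$. The Proposition of Appendix A.4, with $A=\tilde\lambda^{1/2}S$, completes the proof. ∎
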